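# On the Complexity of the BFGS Method for Smooth Quasiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the global convergence theory of the unmodified BFGS method beyond convex functions. With a strong Wolfe line search, BFGS satisfies $\liminf_k\|\nabla f(x_k)\|=0$ on every smooth, strictly quasiconvex function with a bounded initial sublevel set, in any dimension and from any positive definite initial matrix. This covers all real analytic quasiconvex functions with a bounded initial sublevel set. We give an explicit iteration bound and, under the Polyak–Łojasiewicz (PL) condition and twice continuous differentiability near the minimizer, a global linear rate. We also show that strictness cannot be dropped: there is a smooth, coercive, pseudoconvex PL function on $\mathbb R^5$ on which BFGS with exact line searches keeps its gradients bounded away from zero. The classical analysis needs a cocoercivity inequality at every step. Our key observation is that, although this inequality fails for strictly quasiconvex functions, the BFGS recursion forces it to hold on average.

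**Keywords:** Quasi-Newton methods; BFGS; Quasiconvex optimization; Iteration complexity; Polyak–Łojasiewicz inequality.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 90C53.

## 1 Introduction

Powell [13] proved that BFGS with a Wolfe line search converges on smooth convex functions with bounded sublevel sets; see also [1, 2]. Explicit global rates were obtained in [8, 16] under strong convexity. Ding, Jin, Yang and Zhou [6] recently removed strong convexity, proving an $\mathcal O(k^{-1/2})$ best-gradient bound and, for convex PL functions, a linear rate. They note that convexity enters only through the inequality $\|y_k\|^2\le Ly_k^\top s_k$ between the gradient and iterate displacements.

Without convexity BFGS can fail [3, 4, 5, 11], and the usual remedy is to change the update [10]. The closest positive results for the unmodified method that we know of use exact line searches, and assume either two variables [14] or convergence of the iterates [15]. They are stated for DFP and transfer to BFGS by Dixon's theorem [7]. To our knowledge, none of the earlier counterexamples is quasiconvex. This leaves open whether BFGS needs convexity of the function, or only convexity of its sublevel sets.

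This paper shows that strictly convex sublevel sets suffice, and that merely convex ones do not.

- For strictly quasiconvex functions, BFGS with a strong Wolfe line search finds a gradient of norm at most $\varepsilon$ in $\mathcal O(\kappa_\varepsilon^2L\Delta_0/\varepsilon^2+d\log\kappa_\varepsilon)$ iterations, plus an initialization term (Theorem 3.2). Here $\Delta_0$ is the initial function gap. The number $\kappa_\varepsilon$ measures how flat the level surfaces are at distances of order $\|\nabla f\|/L$ and larger, and it is finite by compactness.
- BFGS with exact line searches can fail on a smooth pseudoconvex function that satisfies the PL condition and has a unique stationary point (Theorem 4.1). Near the iterates, this function is the ratio of a convex function to a positive affine one. Thus convexity cannot be weakened to pseudoconvexity in the theorems of [6], including their PL theorem.

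## 2 Algorithm setup and key lemmas

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable, bounded below and *quasiconvex*, meaning that its sublevel sets are convex. Then
$$f(x')\le f(x)\quad\Longrightarrow\quad \nabla f(x)^\top(x-x')\ge0.\tag{1}$$
We call $f$ *strictly quasiconvex* if, in addition, it is not constant on any nontrivial segment. We call it *pseudoconvex* if $f(x')<f(x)$ implies $\nabla f(x)^\top(x-x')>0$. We assume that $\nabla f$ is $L$-Lipschitz on $\mathcal L:=\{x:f(x)\le f(x_0)\}$.

**Algorithm 1** (BFGS with a strong Wolfe line search). Choose $x_0$, $B_0\succ0$ and $0<c_1<c_2<1$. For $k=0,1,\dots$:

1. Set $g_k=\nabla f(x_k)$, and stop if $g_k=0$.
2. Set $s_k=-\alpha_kB_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ is such that
$$f(x_{k+1})\le f(x_k)+c_1g_k^\top s_k,\qquad |g_{k+1}^\top s_k|\le c_2|g_k^\top s_k|.$$
3. With $y_k=g_{k+1}-g_k$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k}.$$

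Write $f^\star=\inf f$, $\Delta_k=f(x_k)-f^\star$, $H_k=B_k^{-1}$, $\gamma=c_1(1-c_2)$, and
$$\delta_k=-g_k^\top s_k,\qquad \sigma_k=y_k^\top s_k,\qquad q_k=g_k^\top H_kg_k,\qquad z_k=\frac{H_kg_k}{q_k}=-\frac{s_k}{\delta_k}.$$
Thus $z_k$ is the search direction, scaled so that $g_k^\top z_k=1$. The line search gives
$$0<(1-c_2)\delta_k\le\sigma_k\le2\delta_k,\tag{2}$$
so every $B_k$ is positive definite. The term subtracted in the update equals $g_kg_k^\top/q_k$. All statements below concern iterations before termination.

The first lemma is the Byrd–Nocedal inequality [1], in the form used in [6, Lemmas 2.1 and 2.3]. For $M>0$, let
$$\Psi_M(B)=\operatorname{tr}(B/M)-d-\log\det(B/M)\ge0.$$

**Lemma 2.1** (Potential inequality). *Let $r_i=M\delta_i^2/(\|g_i\|^2\sigma_i)$. Then*
$$\Delta_i-\Delta_{i+1}\ge\frac\gamma Mr_i\|g_i\|^2,\qquad \sum_{i<k}\log r_i\ge-\Psi_M(B_0)+k-\sum_{i<k}\frac{\|y_i\|^2}{M\sigma_i}.\tag{3}$$

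*Proof.* The first inequality follows from the Armijo condition and (2). For the second, put $b=\|g_i\|^2/(Mq_i)$. We have $\det B_{i+1}/\det B_i=\sigma_iq_i/\delta_i^2=1/(br_i)$. Hence
$$\Psi_M(B_{i+1})-\Psi_M(B_i)=\frac{\|y_i\|^2}{M\sigma_i}-b+\log b+\log r_i.$$
Use $\log b-b\le-1$ and sum over $i$. ∎

**Remark 2.2.** The ratio $\|y\|^2/y^\top s$ need not be bounded for strictly quasiconvex functions. Consider $f(u,v)=(v+u^4)/(1+u)$ near the origin. The step from $(h,0)$ to $(0,0)$ is an exact line-search step, but $\|y\|^2/y^\top s\sim1/(4h^2)$ as $h\to0$.

Quasiconvexity does control how far the *direction* of the gradient turns.

**Lemma 2.3** (Rotation of the normal). *Let $\nu_i=g_i/\|g_i\|$. If $g_{i+1}\ne0$, then*
$$\|g_i\|\,\|g_{i+1}\|\,\|\nu_{i+1}-\nu_i\|^2\le2L\delta_i.$$

*Proof.* Let $w=(\|g_{i+1}\|\nu_i-g_{i+1})/L$, so that $g_{i+1}^\top w=-L\|w\|^2/2$. We may assume $w\neq0$, so $w$ is a descent direction at $x_{i+1}$. As long as the segment $x_{i+1}+tw$, $0\le t\le1$, stays in $\mathcal L$, smoothness gives
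$$f(x_{i+1}+tw)\le f(x_{i+1})-\tfrac L2t(1-t)\|w\|^2.$$
The segment therefore cannot leave $\mathcal L$, and $f(x_{i+1}+w)\le f(x_i)$. By (1), $g_i^\top w\le\delta_i$, which is the claim. ∎

The next lemma limits how fast BFGS can change its search direction. It uses no convexity of any kind. Set $z_{-1}=0$ and
$$\Theta=\frac{\operatorname{tr}B_0}{L}+L\operatorname{tr}H_0,\qquad S_k=\sum_{i<k}\frac{L\|s_i\|^2}{\delta_i}=L\sum_{i<k}\|s_i\|\,\|z_i\|.$$

**Lemma 2.4** (Total variation of the directions). *For every $k\ge1$,*
$$\sum_{i<k}\|g_i\|\,\|z_i-z_{i-1}\|\le\frac\Theta2+\frac{3S_k}{2(1-c_2)}.\tag{4}$$

*Proof.* Taking traces in the BFGS update and using (2) gives
$$\sum_{i<k}\frac{\|g_i\|^2}{q_i}\le\operatorname{tr}B_0+\sum_{i<k}\frac{\|y_i\|^2}{\sigma_i}\le\operatorname{tr}B_0+\frac{LS_k}{1-c_2}.\tag{5}$$

Next, define $K_i=(I-z_ig_i^\top)H_i(I-g_iz_i^\top)=H_i-q_iz_iz_i^\top\succeq0$. The inverse update is $H_{i+1}=JH_iJ^\top+s_is_i^\top/\sigma_i$, where $J=I-s_iy_i^\top/\sigma_i$. Since $g_{i+1}^\top s_i=\sigma_i-\delta_i$,
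$$(I-z_ig_{i+1}^\top)s_i=-\sigma_iz_i,\qquad (I-z_ig_{i+1}^\top)J=I-z_ig_i^\top.$$
Multiply the inverse update by $I-z_ig_{i+1}^\top$ on the left and by its transpose on the right. Using $H_{i+1}g_{i+1}=q_{i+1}z_{i+1}$, we obtain
$$K_{i+1}+q_{i+1}(z_{i+1}-z_i)(z_{i+1}-z_i)^\top=K_i+\sigma_iz_iz_i^\top.$$
Taking traces, summing, and using $\sigma_i\le2\delta_i$ yields
$$\sum_{i<k}q_i\|z_i-z_{i-1}\|^2\le\operatorname{tr}H_0+\frac{2S_k}L.\tag{6}$$
Finally, $2\|g_i\|\|z_i-z_{i-1}\|\le\|g_i\|^2/(Lq_i)+Lq_i\|z_i-z_{i-1}\|^2$. So (5) and (6) imply (4). ∎

## 3 Best-gradient complexity and global convergence

Fix $\beta=(1-c_2)/100$. For $\varepsilon\ge0$, let $\kappa_\varepsilon\in[1,\infty]$ be the least $\kappa\ge1$ such that
$$\nabla f(x)^\top(x-x')\ge\frac L\kappa\|x-x'\|^2\tag{7}$$
whenever
$$f(x')\le f(x)\le f(x_0),\qquad\|\nabla f(x)\|>\varepsilon,\qquad\|x-x'\|\ge\frac{\beta\|\nabla f(x)\|}L.$$
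Nothing is required at shorter distances. In particular, the level surfaces may have zero curvature, as in Remark 2.2.

**Proposition 3.1** (Cocoercivity on average). *Suppose that $\kappa=\kappa_\varepsilon<\infty$ and $\|g_i\|>\varepsilon$ for all $i<k$. With $\chi=400\kappa^2/(1-c_2)$,*
$$\sum_{i<k}\frac{\|y_i\|^2}{Ly_i^\top s_i}\le\chi k+\Theta.\tag{8}$$

*Proof.* Let $\ell_i=\beta\|g_i\|/L$. We partition $\{0,\dots,k-1\}$ into blocks, working backward from $k-1$. Given the last index $b$ of a block, its first index is the largest $a\le b$ for which at least one of the following holds:
$$\text{(i)}\ \ \sum_{i=a}^b\|s_i\|\ge2\ell_a,\qquad\qquad\text{(ii)}\ \ \|z_{a-1}-z_b\|>\tfrac13\|z_b\|.$$
Such an index exists because $z_{-1}=0$.

For one block, put $n=b-a+1$, $Z=\|z_b\|$, $\Lambda=\sum_{i=a}^b\|s_i\|$ and $D=\sum_{i=a}^b\delta_i$. Let $S$ be the contribution of the block to $S_k$. Maximality of $a$ gives $\|z_i-z_b\|\le Z/3$ for $a\le i\le b$. Since $s_i=-\delta_iz_i$, it follows that
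$$S\le\tfrac43LZ\Lambda,\qquad \tfrac12\Lambda\le\tfrac23ZD\le\|x_a-x_{b+1}\|\le\Lambda.\tag{9}$$
If $a<b$, maximality also gives $\Lambda-\|s_a\|<2\ell_{a+1}\le2\ell_a+2\beta\|s_a\|$. Thus $\Lambda\le4\max\{\|s_a\|,\ell_a\}$ for every block. We distinguish three cases.

*Case 1: (i) fails.* Then (ii) holds, and $\|g_i\|\ge0.98\|g_a\|$ throughout the block. By (9) and the triangle inequality,
$$S\le\tfrac83\beta\|g_a\|Z\le9\beta\sum_{i=a}^b\|g_i\|\,\|z_i-z_{i-1}\|.$$

*Case 2: (i) holds and $\|s_a\|\ge\ell_a$.* Now $\Lambda\le4\|s_a\|$ and $Z\le\frac32\|z_a\|$. Applying (7) to $x_a$ and $x_{a+1}$ gives
$$S\le8L\|s_a\|^2/\delta_a\le8\kappa.$$

*Case 3: (i) holds and $\|s_a\|<\ell_a$.* Now $2\ell_a\le\Lambda\le4\ell_a$, so $\|g_i\|\ge0.96\|g_a\|$ throughout the block. Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\|g_a\|\,\|\nu_i-\nu_a\|\le\frac{\sqrt{2LnD}}{0.96}\qquad(a\le i\le b).$$
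By (9), inequality (7) applies to $x_a$ and $x_{b+1}$. Since $-\nu_i^\top s_i=\delta_i/\|g_i\|$,
$$\frac{L\Lambda^2}{4\kappa}\le-\|g_a\|\sum_{i=a}^b\nu_a^\top s_i\le\frac{D+\Lambda\sqrt{2LnD}}{0.96}.$$
With $t=nD/(L\Lambda^2)$, this implies $1/(4\kappa)\le(t+\sqrt{2t})/0.96$. If $t\le1$, the right side is at most $3\sqrt t$. Hence $t\ge1/(144\kappa^2)$, which is also true if $t>1$. By (9),
$$S\le2L\Lambda^2/D\le288\kappa^2n.$$

Summing over all blocks and applying Lemma 2.4, we find
$$S_k\le288\kappa^2k+9\beta\left(\frac\Theta2+\frac{3S_k}{2(1-c_2)}\right)=288\kappa^2k+0.045(1-c_2)\Theta+0.135S_k.$$
Therefore $S_k\le400\kappa^2k+(1-c_2)\Theta$. The left side of (8) is at most $S_k/(1-c_2)$. ∎

We can now prove the main convergence result.

**Theorem 3.2.** *Apply Algorithm 1 to a quasiconvex function $f$ as in Section 2.*

*(a) Suppose that $\kappa_\varepsilon<\infty$, and set $\chi=400\kappa_\varepsilon^2/(1-c_2)$ and $\Gamma=2\Theta+d\log\chi$. For every $k\ge1$,*
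$$\min_{0\le i<k}\|g_i\|^2\le\max\left\{\varepsilon^2,\ \frac{\chi L\Delta_0}{\gamma k}\,e^{\Gamma/k}\right\}.\tag{10}$$
*For $\varepsilon>0$, a gradient of norm at most $\varepsilon$ is therefore found within $\lceil\max\{\Gamma,\ e\chi L\Delta_0/(\gamma\varepsilon^2)\}\rceil$ iterations.*

*(b) If $f$ is strictly quasiconvex and $\mathcal L$ is bounded, then $\kappa_\varepsilon<\infty$ for every $\varepsilon>0$. Hence the method terminates or $\liminf_k\|g_k\|=0$. If, moreover, every stationary point in $\mathcal L$ is a global minimizer, then the iterates reach or converge to the unique minimizer.*

*Proof.* (a) Assume that $\|g_i\|>\varepsilon$ for all $i<k$, and take $M=\chi L$ in Lemma 2.1. Since $\log\det(LH_0)\le L\operatorname{tr}H_0$, we have $\Psi_M(B_0)\le\Theta+d\log\chi$. Inequalities (3) and (8) give $\sum_{i<k}\log r_i\ge-\Gamma$. By the AM–GM inequality,
$$\sum_{i<k}r_i\ge ke^{-\Gamma/k}.\tag{11}$$
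Summing the first inequality in (3) now proves (10).

(b) Suppose that $f(x')\le f(x)$, $x'\ne x$ and $\nabla f(x)\ne0$. Some point $\bar x$ of the segment $[x,x']$ has $f(\bar x)<f(x)$. For small $t>0$, we may apply (1) to $\bar x+t\nabla f(x)$. This shows that $\nabla f(x)^\top(x-\bar x)>0$, and hence $\nabla f(x)^\top(x-x')>0$.

Replace $\|\nabla f(x)\|>\varepsilon$ by $\|\nabla f(x)\|\ge\varepsilon$ in the conditions following (7). The resulting set of pairs is compact, and $\nabla f(x)^\top(x-x')/\|x-x'\|^2$ is continuous and positive on it. Thus $\kappa_\varepsilon<\infty$.

By (a), a nonterminating run has a stationary cluster point. If this point is a minimizer, then $f(x_k)\downarrow f^\star$. Strict quasiconvexity makes the minimizer unique, and compactness gives convergence of the whole sequence. ∎

**Corollary 3.3.** *The conclusions of Theorem 3.2(b) hold for every real analytic quasiconvex $f$ with $\mathcal L$ bounded.*

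*Proof.* The gradient is Lipschitz on the compact convex set $\mathcal L$. If $f$ were constant on a segment in $\mathcal L$, it would be constant on the whole line through it, contradicting boundedness. The proof of (b) uses only segments in $\mathcal L$. ∎

## 4 A matching counterexample

The following example shows that the level surfaces in Theorem 3.2(b) cannot be allowed to contain segments.

**Theorem 4.1** (Failure on a pseudoconvex PL function). *There is a coercive, quasiconvex and pseudoconvex function $f:\mathbb R^5\to\mathbb R$ with the following properties.*

1. *The gradient is globally Lipschitz, $f$ has exactly one stationary point, and $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x$ and some $\mu>0$.*
2. *BFGS with $x_0=0$, $B_0=I$ and exact line searches generates a bounded sequence with $\inf_k\|g_k\|>0$ and $\inf_k\Delta_k>0$.*
3. *Each $x_{k+1}$ is the unique minimizer of $f$ on the search line. The steps satisfy the strong Wolfe conditions for every $c_2$ and all sufficiently small $c_1$.*

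We first build a BFGS trajectory that repeats every three steps, up to a linear map. We then interpolate it by $F/m$, with $F$ convex and $m$ affine. The trajectory moves back and forth between points where $m=1$ and points where $m$ is small, so the length of the gradient oscillates while its direction converges.

*Proof.* Any $B_0\succ0$ suffices. Indeed, a linear change of variables makes $B_0=I$ and preserves all the stated properties.

**Step 1: two elementary moves.** Let $\mathcal A=\{u\in\mathbb R^5:\mathbf 1^\top u=1\}$. We prescribe numbers $m_k>0$, put $\lambda_k=1/m_k$, and seek gradients $g_k=\lambda_ku_k$ with $u_k\in\mathcal A$.

At time $k$ we keep a list of four points $P\in\mathcal A$ that form a basis together with $u_k$. Each has a *weight* $w_P>0$ and a *charge* $\pi_P\in\mathbb R$. We maintain the identities
$$B_k=w\,u_ku_k^\top+\sum_Pw_PPP^\top,\qquad b=\sum_P\pi_P(u_k-P),\tag{12}$$
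where $w>0$ and the vector $b$ does not depend on $k$. Let $\Pi_k=\sum_P\pi_P$.

*Rotation of $(P,Q)$ with parameter $a$.* Suppose that $n=aw_P-(1-a)w_Q\ne0$, and let $N=a^2w_P+(1-a)^2w_Q$. Replace $P,Q$ by
$$O=(1-a)P+aQ,\qquad R=\frac{aw_PP-(1-a)w_QQ}{n},$$
with weights and charges
$$w_O=\frac{w_Pw_Q}N,\quad w_R=\frac{n^2}N,\quad \pi_R=\frac nN\big(a\pi_P-(1-a)\pi_Q\big),\quad\pi_O=\pi_P+\pi_Q-\pi_R.$$
Direct expansion shows that $\Pi_k$ and both sums in (12) are unchanged.

*BFGS step.* Choose $u_{k+1}$ from the list, and suppose that
$$\pi:=(\lambda_{k+1}/\lambda_k-1)\Pi_k>0.$$
Then $\delta_k:=(1-m_{k+1}/m_k)/\Pi_k>0$. Define $s_k$ by $g_k^\top s_k=-\delta_k$ and $P^\top s_k=0$ for all listed $P$. By (12), $B_ks_k$ is a negative multiple of $g_k$, and
$$g_{k+1}^\top s_k=0,\qquad b^\top s_k=m_{k+1}-m_k.\tag{13}$$
The BFGS update removes $wu_ku_k^\top$ and adds $y_ky_k^\top/\delta_k$. In the list, replace $u_{k+1}$ by
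$$Y_k=\frac{\lambda_{k+1}u_{k+1}-\lambda_ku_k}{\lambda_{k+1}-\lambda_k},$$
with charge $\pi$ and weight $(\lambda_{k+1}-\lambda_k)^2/\delta_k=\lambda_k\lambda_{k+1}\pi$. Since $\Pi_k(u_k-u_{k+1})=\pi(u_{k+1}-Y_k)$, both identities in (12) hold at time $k+1$.

**Step 2: a three-step cycle.** Let $\tau>0$ be small and $\rho=\tau^4$. Asymptotic notation refers to $\tau\to0$ and is uniform in all iteration indices. The letter $C$ denotes absolute constants.

Take $\lambda_k$ periodic with period three, where
$$\lambda_0=1,\qquad\lambda_1=\tau^{-6},\qquad\lambda_2=(1+\eta)\tau^{-6},$$
and $\eta$ is chosen below. Let $u_0,A_0,E_0,E_1,E_2$ be the standard basis, and start from this list:

| point | $A_0$ | $E_0$ | $E_1$ | $E_2$ |
|---|---|---|---|---|
| charge | $\rho$ | $\rho^3$ | $\rho^2$ | $\rho$ |
| weight | $\lambda_1\lambda_2\rho$ | $\lambda_2\rho^3$ | $\lambda_2\rho^2$ | $\lambda_2\rho$ |

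Define $B_0$ and $b$ by (12) with $w=1$. Note that $\Pi_0\sim2\rho$.

At time $0$, rotate $(A_0,E_0)$ with $a=\tau^7$, and step to $u_1=O$. Here $w_{E_0}/w_{A_0}=\tau^{14}$. With $W_0=\tau^7(E_0-A_0)$, we get
$$u_1=A_0+W_0,\quad R=A_0-(1+o(1))W_0,\quad w_R\sim\tfrac12\rho\lambda_1\lambda_2,\quad\pi_R\sim\tfrac12\rho.$$
The point $Y_0$ has charge $(\lambda_1-1)\Pi_0\sim2\tau^{-2}$ and weight $\sim2\rho\lambda_1^2$. The total charge $\Pi_1\sim2\tau^{-2}$ does not depend on $\eta$. We set
$$\eta=1/\Pi_1\sim\tau^2/2.$$

At time $1$, rotate $(Y_0,R)$ with $a=\theta\eta$, where $\theta\in[1,3]$. Call the resulting points $u_2$ and $u_3$, and step to $u_2$. Since $w_{Y_0}/w_R\to4$, we have, uniformly in $\theta$,
$$u_2=Y_0+\theta\eta(R-Y_0),\quad u_3=R+(4+o(1))\theta\eta(R-Y_0),\quad\pi_{u_3}=-\theta+o(1).$$
The point $A_1:=Y_1$ has charge $\eta\Pi_1=1$ and weight $\lambda_1\lambda_2$. Hence $\Pi_2=1-\theta+o(1)$. By the intermediate value theorem, we can fix $\theta=2+o(1)$ so that $(1/\lambda_2-1)\Pi_2=1$.

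At time $2$, step to $u_3$. The point $E_3:=Y_2$ has charge $1$ and weight $\lambda_2$.

The list is now $(A_1,E_1,E_2,E_3)$, and its charges and weights are exactly the initial ones divided by $\rho$. We can therefore repeat the same moves forever. Let $T$ be the linear map sending $(u_0,A_0,E_0,E_1,E_2)$ to $(u_3,A_1,E_1,E_2,E_3)$. Put $A_n=T^nA_0$ and $E_n=T^nE_0$. Then, for all $k$ and $v$,
$$u_{k+3}=Tu_k,\qquad\delta_{k+3}=\rho\delta_k,\qquad(Tv)^\top s_{k+3}=\rho\,v^\top s_k.\tag{14}$$
Moreover, $\delta_0\sim1/(2\rho)$, $\delta_1\sim\eta^2$ and $m_2\delta_2\sim1$. Set $x_0=0$ and $x_{k+1}=x_k+s_k$. By (13), the affine function $m(x)=1+b^\top x$ satisfies $m(x_k)=m_k$.

**Step 3: estimates along the trajectory.** Define
$$V_n=(u_{3n}-A_n)/\delta_0,\qquad W_n=\tau^7(E_n-A_n),\qquad h_k(v)=-v^\top s_k.$$
Write $(X,Z)$ for the point $A_0+XV_0+ZW_0$. Since $\delta_0/(\lambda_1-1)\sim\eta$, Step 2 gives
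$$\begin{aligned}
u_1&=(0,1), & R&=(0,-1+o(1)),\\
Y_0&=u_1+\eta\big((-1,0)+o(1)\big), & u_2&=u_1+\eta\big((-1,-4)+o(1)\big),\\
u_3&=\big((8+o(1))\eta^2,\,-1+o(1)\big),\quad & A_1&=(-1,-3)+o(1),\\
E_3&=(0,1)+o(1).
\end{aligned}$$
The functions $h_0,h_1,h_2$ vanish at $E_1$ and $E_2$. On the $(X,Z)$-plane they are affine, satisfy $h_k(u_k)=m_k\delta_k$, and have the following form.

- $h_0=X$.
- $h_1$ vanishes on the line containing $Y_0,R,u_2,u_3$. Its coefficients are $\mathcal O(\eta m_1)=\mathcal O(\tau^8)$.
- $h_2$ vanishes at $u_3$ and $A_1$. Its coefficients converge to those of $(1+Z-2X)/2$.

*Later gradients.* For any seminorm $|\cdot|$, let $v_n=|V_n|+|W_n|$. By (14), the points $u_{3n+1},u_{3n+2},u_{3n+3},A_{n+1},E_{n+3}$ lie within $Cv_n$ of $A_n$. Therefore
$$|V_{n+1}|\le C\rho v_n,\qquad|W_{n+3}|\le C\tau^7(v_n+v_{n+1}+v_{n+2}).\tag{15}$$
For the Euclidean norm and small $\tau$, induction shows that $v_n/\tau^{2n}$ is bounded. Hence, for a constant $C_\tau$ depending on $\tau$,
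$$\|u_i-u_j\|^2\le C_\tau\rho^{\lfloor i/3\rfloor}\qquad(i<j).\tag{16}$$

Now use the seminorm $|v|=|h_k(v)|$ with $k\in\{0,1,2\}$. Then $v_0\le C$, $|W_1|\le C\tau^7$ and $|W_2|\le C\tau^7(1+v_1)$. Summing (15) over finite ranges and absorbing the small terms gives
$$\sum_{n\ge1}v_n\le C(|V_1|+\tau^7).$$
Here $h_0(V_1)=\mathcal O(\rho)$, $h_1(V_1)=\mathcal O(\tau^8)$ and $h_2(V_1)=0$. Comparing $u_j$ with $A_1$, we conclude that
$$h_0(u_j)=-1+o(1),\qquad |h_1(u_j)|+|h_2(u_j)|=\mathcal O(\tau^7)\qquad(j\ge4).\tag{17}$$

*Later iterates.* Fix a finite horizon. Let $\bar a$ and $\bar e$ be the maxima of $|A_0^\top(x_0-x_j)|$ and $|E_0^\top(x_0-x_j)|$ up to that horizon. A point is orthogonal to every step taken while it is in the list. So (14) gives
$$|E_i^\top(x_0-x_j)|\le\rho^i\bar e\quad(i=0,1,2),\qquad|E_3^\top(x_3-x_j)|\le\rho^3\bar e\quad(j\ge3).$$
By (12), $\Pi_0u_0=b+\rho A_0+\rho^3E_0+\rho^2E_1+\rho E_2$. Consequently,
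$$u_0^\top(x_0-x_j)=\frac{1-m_j}{\Pi_0}+\frac\rho{\Pi_0}A_0^\top(x_0-x_j)+\mathcal O(\rho^2\bar e).\tag{18}$$

The plane coordinates of $u_3,A_1,E_3$ have noncollinear limits. Each $v\in\{A_0,u_1,u_2\}$ is thus an affine combination of these three points with bounded coefficients. Let $\omega(v)$ be the coefficient of $u_3$. Both $\omega(u_1)$ and $\omega(u_2)$ are $o(1)$. From (14) and (18),
$$v^\top(x_3-x_j)=\omega(v)\frac\rho{\Pi_0}(1-m_j)+\mathcal O(\rho\bar a+\rho^3\bar e)\qquad(j\ge3).\tag{19}$$
Apply this to $A_0$ and $u_1$, add the bounded contributions of the first three steps, and use $\tau^7E_0=u_1-(1-\tau^7)A_0$. The result is
$$\bar a+\tau^7\bar e\le C(1+\tau^4\bar a+\tau^{12}\bar e).$$
Hence $\bar a=\mathcal O(1)$ and $\bar e=\mathcal O(\tau^{-7})$, uniformly in the horizon. In particular, the error terms in (18) and (19) are $o(1)$. Since $b,A_0,E_0,E_1,E_2$ form a basis, the iterates are bounded.

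**Step 4: the interpolation inequalities.** Prescribe the decreasing function values
$$t_0=\tfrac15,\qquad t_1=\tfrac1{10},\qquad t_2=t_1-\tfrac12\delta_1,\qquad t_{k+3}=\rho t_k,$$
and define
$$D_{ij}=u_i^\top(x_i-x_j)-(t_i-t_j)m_j.$$
We claim that, for small $\tau$, there is $c_\tau>0$ with
$$D_{ij}\ge c_\tau\rho^{\lfloor\min\{i,j\}/3\rfloor}\qquad(i\ne j).\tag{20}$$
Since $D_{i+3,j+3}=\rho D_{ij}$, it suffices to bound $D_{ij}$ and $D_{ji}$ for $i\in\{0,1,2\}$ and $j>i$.

First consider $D_{ij}$.

- If $i=0$ and $3\nmid j$, then (18) gives $D_{0j}\sim1/(2\rho)$.
- If $i=0$ and $3\mid j$, then $m_j=1$. By (19), $A_0^\top(x_0-x_j)=\sum_{k=0}^2h_k(A_0)+o(1)=\frac12+o(1)$. So (18) gives $D_{0j}\ge\frac14-\frac15+o(1)$.
- If $i\in\{1,2\}$ and $j\ge3$, then (19) gives $u_i^\top(x_i-x_j)=h_2(u_i)+o(1)=1+o(1)$. So $D_{ij}\ge\frac9{10}+o(1)$.
- Finally, $D_{12}=\delta_1(m_1-m_2/2)>0$.

For the reverse pairs, write
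$$D_{ji}=(t_i-t_j)m_i-J_{ij},\qquad J_{ij}=\sum_{k=i}^{j-1}h_k(u_j).$$
We have $J_{01}=0$, $J_{02}=h_0(u_2)<0$ and $J_{03}=h_0(u_3)\le9\eta^2$. For $j\ge4$, (14) and (17) give $J_{0j}=-1+o(1)+\rho J_{0,j-3}$. By induction, $J_{0j}\le9\eta^2$ for all $j$. Thus $D_{j0}\ge\frac1{10}+o(1)$.

For $i\in\{1,2\}$ we have $J_{ij}=0$ when $j\le3$. When $j\ge4$,
$$J_{ij}\le\mathcal O(\tau^7)+9\rho\eta^2=\mathcal O(\tau^7).$$
Hence $D_{21}=\delta_1m_1/2>0$, and $D_{ji}\ge(\frac1{10}+o(1))\tau^6$ for $j\ge3$. This proves (20). We now fix such a $\tau$.

**Step 5: the objective.** Let $\xi_k=u_k+t_kb$, which lies in $\mathcal A$ because $\mathbf 1^\top b=0$. By (16) and (20), there is $L_F>0$ with $\|\xi_i-\xi_j\|^2\le L_FD_{ij}$ for all $i\neq j$. Following the conjugate interpolation method of [17], define
$$\Phi(\xi)=\sup_k\left\{\xi^\top x_k-t_km_k+\frac{\|\xi-\xi_k\|^2}{2L_F}\right\}\qquad(\xi\in\mathcal A),$$
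and set $\Phi=+\infty$ outside $\mathcal A$. This function is finite on $\mathcal A$ and $1/L_F$-strongly convex. Its conjugate $F=\Phi^*$ is therefore convex and $L_F$-smooth, with $\nabla F\in\mathcal A$.

At $\xi=\xi_i$, term $i$ of the supremum exceeds term $k\ne i$ by at least $D_{ik}/2$. By (20) and boundedness of the data, only term $i$ is active near $\xi_i$. Consequently,
$$F(x_i)=t_im_i,\qquad\nabla F(x)=\xi_i\iff x\in x_i+\mathbb R\mathbf 1.\tag{21}$$
Thus $F/m$ has value $t_i$ and gradient $g_i$ at $x_i$. It remains to extend it to all of $\mathbb R^5$.

Choose a closed ball $\mathcal C\subset\{m>0\}$ containing all iterates in its interior, and let $m_*=\frac12\min_{\mathcal C}m\in(0,1)$. Choose a smooth $\varphi$ with $0\le\varphi'\le1$, such that $\varphi(t)=t$ for $|t|\le1$ and $\varphi'(t)=0$ for $|t|\ge2$. Put
$$G(x,t)=F(x)+K\operatorname{dist}(x,\mathcal C)^2-t-\varphi(t)\,b^\top x.$$
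On $\{m\le m_*\}$, the distance to $\mathcal C$ is at least a positive multiple of $1+\|x\|$. So for large $K$ we have $G(x,t)>0$ whenever $m(x)\le m_*$ and $t\le2$. At all other points,
$$-\partial_tG=1+\varphi'(t)(m(x)-1)\ge m_*.$$
Hence $G(x,\cdot)$ has a unique zero, which we call $f(x)$. The implicit function theorem shows that $\nabla f=\nabla_xG/(-\partial_tG)$ is locally Lipschitz. Near each iterate, $f=F/m$.

The sets $\{f\le t\}=\{G(\cdot,t)\le0\}$ are convex and compact. If $f(x')<f(x)=t$, then $G(x',t)<0=G(x,t)$. Convexity of $G(\cdot,t)$ then gives $\nabla f(x)^\top(x-x')>0$, so $f$ is pseudoconvex. Outside $\{f\le2\}$,
$$f(x)=F(x)+K\operatorname{dist}(x,\mathcal C)^2-\varphi(2)\,b^\top x.\tag{22}$$
It follows that $\nabla f$ is globally Lipschitz.

On $\mathcal C$ we have $\mathbf 1^\top\nabla_xG=1$, so any minimizer $x^\star$ lies outside $\mathcal C$. The squared distance to a ball is locally strongly convex outside that ball. Thus all the functions $G(\cdot,t)$ are $\mu'$-strongly convex on one neighborhood of $x^\star$, for some $\mu'>0$. In particular, $x^\star$ is the unique minimizer, and by pseudoconvexity it is the only stationary point. For $x$ near $x^\star$ and $t=f(x)$,
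$$\|\nabla_xG(x,t)\|^2\ge2\mu'\big(G(x,t)-G(x^\star,t)\big)\ge2\mu'm_*(f(x)-f^\star).$$
This gives the PL inequality near $x^\star$. For large $\|x\|$, (22) shows that $\|\nabla f(x)\|^2$ and $f(x)$ are both of order $\|x\|^2$. Compactness covers the remaining region.

Finally, suppose that $x'$ lies on the $k$th search line and $f(x')\le t_{k+1}$. By (13),
$$F(x')\le t_{k+1}m(x')=F(x_{k+1})+\xi_{k+1}^\top(x'-x_{k+1}).$$
Convexity forces $\nabla F(x')=\xi_{k+1}$. By (21), $x'-x_{k+1}$ is a multiple of $\mathbf 1$. It is also orthogonal to $u_{k+1}\in\mathcal A$, so $x'=x_{k+1}$.

The constructed trajectory is therefore the exact line-search trajectory. It satisfies $\|g_k\|\ge\|u_k\|\ge1/\sqrt5$, and smoothness then keeps $\Delta_k$ bounded away from zero. The ratios $(t_k-t_{k+1})/\delta_k$ are positive and periodic, so the Armijo condition holds for all small $c_1$. ∎

By Dixon's theorem [7], the same example defeats DFP and every other member of the convex Broyden class with exact line searches.

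## 5 Global linear convergence under the PL condition

Theorem 4.1 shows that the PL condition does not guarantee convergence on quasiconvex functions. Under strict quasiconvexity, the linear rate of [6] can be recovered.

**Assumption 5.1.** There is $\mu>0$ such that $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x\in\mathcal L$.

**Theorem 5.2.** *Let $f$ be as in Section 2 and strictly quasiconvex, with $\mathcal L$ bounded. Suppose that Assumption 5.1 holds and that $f$ is twice continuously differentiable near its minimizer $x^\star$. Then $\kappa_0<\infty$. With $\chi$ and $\Gamma$ as in Theorem 3.2 for $\varepsilon=0$, Algorithm 1 satisfies*
$$\Delta_k\le\exp\left(-\frac{2\gamma\mu}{\chi L}\,k\,e^{-\Gamma/k}\right)\Delta_0\qquad(k\ge1).$$

*Proof.* Along the gradient flow in $\mathcal L$, Assumption 5.1 gives $-\frac{d}{dt}\sqrt{f-f^\star}\ge\sqrt{\mu/2}\,\|\dot x\|$. Integrating yields the standard growth bound $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$; see [9]. Hence $\nabla^2f(x^\star)\succeq\mu I$, and $f$ is $\mu/2$-strongly convex on a ball around $x^\star$.

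For small $\varepsilon>0$, this ball contains $\{f\le f(x)\}$ whenever $x\in\mathcal L$ and $\|\nabla f(x)\|\le\varepsilon$. For such $x$, inequality (7) holds with $\kappa=4L/\mu$. By Theorem 3.2(b),
$$\kappa_0\le\max\{\kappa_\varepsilon,4L/\mu\}<\infty.$$

By (3) with $M=\chi L$ and Assumption 5.1, we have $\Delta_{i+1}\le\exp(-2\gamma\mu r_i/(\chi L))\Delta_i$. Multiply these inequalities and apply (11). ∎

## 6 Conclusion

BFGS with a strong Wolfe line search drives the best gradient norm to zero on smooth, strictly quasiconvex functions with bounded sublevel sets, with an explicit iteration bound. Once the level surfaces may contain segments, it can fail even under pseudoconvexity, the PL condition and exact line searches.

Two questions remain. The proof of Lemma 2.4 uses the upper bound $\sigma_k\le2\delta_k$, so we have not proved Theorem 3.2 for the weak Wolfe conditions used in [6]. Also, our counterexample needs a small Armijo constant, and we do not know whether failure is possible for every $c_1<1/2$.

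## Acknowledgments

The question was suggested by Remark 2.2 and the PL theorem of [6], and the passage from (11) to the rates follows that paper. Trace recursions for both a quasi-Newton matrix and its inverse go back to Powell's analysis of DFP with exact line searches [12]. Building a self-similar trajectory first and interpolating it afterward is the strategy of Dai [3, 4] and Mascarenhas [11].
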